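# Gaussian Kernel Evaluation with Relative Error in Amortized Time Sublinear in 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based estimators approximate a Gaussian kernel density $\mu$ to relative error $\epsilon$ at a cost of about $\epsilon^{-2}\mu^{-\beta}$ per query. Siminelakis et al. (2019) obtained $\beta=3/4$ from a simple hashing scheme, and later work lowered $\beta$. Coresets replace $\epsilon^{-2}$ by $\epsilon^{-1}$, but return to $\beta=1$. We improve both exponents at once. For every $\eta>0$ we give a data structure of polynomial size that answers a polynomially large batch of arbitrary queries in amortized time
$$O\big((d+\min\{d^{1/3}\epsilon^{-2/3},\,\epsilon^{-4/5}\})\cdot(\epsilon\mu)^{-\eta}\big)$$
per query. There is no assumption on the dimension $d$, the bandwidth or the diameter of the data. The same bound holds for the Laplace and Cauchy kernels.

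## 1. Introduction

Sums of kernel values are the main cost in many non-parametric methods, and they are usually needed at many points. Let $P=\{x_1,\dots,x_n\}\subset\mathbb R^d$ carry non-negative weights $u_i$ that sum to one. The *kernel density* at $q$ is
$$\mu(q)=\sum_i u_i\,k(q,x_i),\qquad k(q,x)=e^{-\|q-x\|^2}.$$
Given an accuracy $\epsilon$ and a threshold $\tau$, the task is to preprocess $P$ and then estimate $\mu=\mu(q)$ within $\epsilon\max\{\mu,\tau\}$.

Random sampling does this with $O(\epsilon^{-2}\mu^{-1})$ samples. Charikar & Siminelakis (2017) introduced *Hashing-Based-Estimators* (HBE), which sample points near the query more often. The main theorem of Siminelakis et al. (2019, Theorems 4 and 5) combines Euclidean locality sensitive hashing with an adaptive choice of the sample size. It uses polynomial space and $O(\epsilon^{-2}\mu^{-3/4})$ samples per query. Table 1 lists this bound and the related ones.

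*Table 1.* Time per query for the Gaussian kernel when $\mu\ge\tau$, up to subpolynomial factors. All methods use polynomial space.

| Method | Time |
|---|---|
| Siminelakis et al. (2019) | $d\,\epsilon^{-2}\mu^{-3/4}$ |
| Charikar & Siminelakis (2017) | $d\,\epsilon^{-2}\mu^{-1/2}$ |
| Charikar et al. (2020) | $d\,\epsilon^{-2}\mu^{-0.173}$ |
| Asymmetric hashing (Section 2) | $d\,\epsilon^{-2}\mu^{-0.05}$ |
| Phillips & Tai (2018) | $\mathrm{poly}(d)\,\epsilon^{-1}\mu^{-1}$ |
| **This paper, amortized** | $(d+\min\{d^{1/3}\epsilon^{-2/3},\epsilon^{-4/5}\})(\epsilon\mu)^{-\eta}$ |

**Limitations.** The earlier methods in the table add up kernel values at selected data points. Independent samples need $\epsilon^{-2}$ terms. Discrepancy lowers this to $\epsilon^{-1}$, but loses the gain in $\mu$. Charikar et al. (2024) combined the two gains for smooth kernels, a class that excludes the Gaussian. They asked whether the Gaussian kernel admits query time $\mathrm{poly}(d)/(\epsilon\mu^{0.99})$ in polynomial space. We show that the amortized cost is polynomially below this target in both parameters.

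### 1.1. Contributions

Write
$$\Phi(d,\epsilon):=d+\min\{(d/\epsilon^2)^{1/3},\ \epsilon^{-4/5}\}.$$
Our main result, Theorem 3, answers any batch $q_1,\dots,q_Q$ in expected time
$$O\Big(\Phi(d,\epsilon)\sum_{j=1}^Q\big(\epsilon\max\{\mu(q_j),\tau\}\big)^{-\eta}+d\,(\epsilon\tau)^{-C}\Big).\tag{1}$$
Here $\eta>0$ is arbitrary and $C$ depends only on $\eta$. The first term dominates once $Q\ge(\epsilon\tau)^{-C}$. For $d=\epsilon^{-o(1)}$, the pair of exponents $(2,3/4)$ of Siminelakis et al. thus becomes $(2/3+\eta,\eta)$. For $d\ge\epsilon^{-4/5}$, the cost is within a factor $(\epsilon\mu)^{-\eta}$ of the time needed to read a query.

The proof has three parts.

1. **Product sketches.** We approximate $\langle a,b\rangle^r$ with mean squared error about $1/M$ using about $M$ features, arranged in tensor products of short vectors. A linear function of these features can be evaluated on a batch without writing them down. We use the sketch as a control variate for sampling (Section 4).

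2. **Hashing to a low-degree polynomial.** A fine hash of the query predicts every relevant kernel value up to a factor $(\epsilon\mu)^{-\eta}$. We approximate the remaining ratio by a polynomial kernel with small coefficients. This turns additive error into relative error (Section 5).

3. **Adaptivity and other kernels.** Each query pays according to its own density, and the result extends to mixtures of Gaussians (Section 6).

## 2. Related Work

**Hashing-Based-Estimators.** Backurs et al. (2019) reduced the space of HBE. Charikar et al. (2020) obtained the exponent $0.173$ for the Gaussian kernel and $0.1$ for the Laplace kernel. The manuscript *Faster Kernel Density Estimation via Hashing Based Time–Space Tradeoffs*, which we quote from memory, uses asymmetric hashing to reach exponent about $0.05$ in space about $\mu^{-4.15}$. Our hash function is the projection and grid that Indyk & Motwani (1998) used for near neighbor search in polynomial space.

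**Coresets and random features.** For additive error $\delta$, coresets have $\tilde O(\sqrt d/\delta)$ points (Phillips & Tai, 2018), and random Fourier features give query time $\tilde O(d+\delta^{-2})$ (Mahabadi et al., 2026; see also Wagner, 2026). Relative error requires $\delta=\epsilon\mu$ in these bounds. The work closest to ours in aim is Charikar et al. (2024), which also reduces variance separately inside the cells of a random partition.

**Batch evaluation.** Local Taylor expansions are the basis of the fast Gauss transform (Greengard & Strain, 1991) and of the polynomial method (Alman et al., 2020; Aggarwal & Alman, 2022). These methods are efficient when the dimension or the diameter is restricted. Indyk et al. (2025) multiply Gaussian kernel matrices by vectors under a sparsity assumption. Shah et al. (2025) do so for non-negative vectors in time about $d\,n^{1.173}\epsilon^{-2.173}$.

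**Sketching and fast matrix multiplication.** We borrow four ideas. Sketching a tensor power follows Pham & Pagh (2013), and doing it recursively follows Ahle et al. (2020). Truncating a product of telescoping sums is the principle of sparse grids (Smolyak, 1963) and multi-index Monte Carlo (Haji-Ali et al., 2016). Control variates are classical. Splitting monomials in two and multiplying matrices is used in polynomial evaluation (Brent & Kung, 1978; Nüsken & Ziegler, 2004) and in correlation search (Karppa et al., 2016, building on Valiant, 2012).

## 3. Preliminaries

The facts in this section are known.

**Notation.** We write $\Delta_n$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $\mathrm{rms}(Z)=(\mathbb E Z^2)^{1/2}$. The quantity $\mathrm{rms}$ satisfies the triangle inequality and is multiplicative over independent variables. Hidden constants may depend on the fixed exponents $\eta$ and $\gamma$, but never on $d$.

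**Model.** We count exact operations on real numbers, including rounding, elementary functions, and uniform and Gaussian samples. Queries are arbitrary but independent of the randomness of the data structure. Any bandwidth reduces to ours by rescaling.

### 3.1. Random projections and sketches

**Lemma 1** (Johnson & Lindenstrauss, 1984, in its standard Gaussian form). *Let $\Pi\in\mathbb R^{K\times d}$ have independent $\mathcal N(0,1/K)$ entries. For $\xi\in(0,1/2]$ and any $x$, we have $\big|\|\Pi x\|^2-\|x\|^2\big|\le\xi\|x\|^2$ with probability at least $1-2e^{-K\xi^2/8}$.*

**Definition 1.** *A* factor of width $w$ *is a function $(a,b)\mapsto\langle f(a),g(b)\rangle$ with feature maps $f,g:\mathbb R^d\to\mathbb R^w$. The* cost *of a random factor is the time to draw it and to evaluate $f$ or $g$ once.*

**Lemma 2.** *For integers $r\ge1$ and $j\ge0$ there is a random factor $X$ of width at most $4r\cdot4^j$ and cost $O(r^24^jd)$ such that*
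$$\mathrm{rms}\big(X(a,b)-\langle a,b\rangle^r\big)\le2^{-j}\qquad\text{whenever }\|a\|,\|b\|\le1.$$
*For $r=1$ it can be chosen to have, in addition, width at most $d$ and cost $O(d)$.*

A proof is in the supplementary material.

### 3.2. Applying one matrix to many vectors

Let $\omega(1,1,\kappa)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times m^\kappa$ matrix. Lotti & Romani (1983) proved that $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$. We use this in the following form.

**Lemma 3.** *For every $\gamma>0$ there is an integer $\kappa$ such that an $A\times A'$ matrix with $\min\{A,A'\}\le M$ can be applied to $Q$ vectors in time $O\big((Q+M^\kappa)(A+A')M^\gamma\big)$.*

*Proof.* Choose $\kappa$ with $\omega(1,1,\kappa)<\kappa+1+\gamma$, and let $m=\min\{A,A'\}$. Cut the matrix into $O((A+A')/m)$ square blocks and the vectors into $\lceil Q/m^\kappa\rceil$ groups. Each pair of a block and a group takes time $O(m^{\kappa+1+\gamma})$. □

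## 4. Product Sketches and Variance Bounds

Lemma 2 reaches mean squared error $1/M$ with about $M$ features, all of which a query has to compute. We now reach almost the same error with features that can stay implicit.

**Definition 2.** *A* product *is a pointwise product of factors, multiplied by $\pm1$. Its* size *is the product of their widths. The empty product has size one.*

**Lemma 4** (Product sketch). *Let $p\ge2$, $J\ge1$ and $L\ge0$ be integers, and put*
$$h=1+2p\ln J,\qquad\Lambda=\big(8J(L+2)\big)^{ph}.$$
*For all integers $0\le r\le J$ and $0\le m\le L$ there is a random function $H_{r,m}$ with these properties.*

*(A) $\mathrm{rms}\big(H_{r,m}(a,b)-\langle a,b\rangle^r\big)\le\Lambda2^{-m}$ whenever $\|a\|,\|b\|\le1$.*

*(B) $H_{r,m}$ is a sum of at most $\Lambda$ products. Each has size at most $\Lambda4^m$ and at most $ph$ factors.*

*(C) Each factor has width at most $32J4^{L/p}d$ and cost $O(J^24^{L/p}d)$.*

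The construction cuts the degree into $p$ parts and sketches each part coarsely. The product of the $p$ errors is already small enough. Every other term in the expansion leaves a smaller degree to approximate, and is treated recursively. The proof is in the supplementary material.

Narrow factors allow a product to be split evenly.

**Lemma 5.** *Suppose a product has size at most $V$ and its factors have width at most $W$. Then the factors can be divided into two groups, each of size at most $\min\{\sqrt{VW},\ \max\{W,V^{2/3}\}\}$.*

*Proof.* Ignore factors of width one. Let the groups have sizes $A\ge A'$. Move single factors out of the currently larger group for as long as this lowers the larger size. At the end, each width $w$ in the larger group satisfies $A'w\ge A$, and hence $A^2\le Vw$. This gives $A\le\sqrt{VW}$. If that group has at most one factor, then $A\le W$. Otherwise it contains a width $w\le\sqrt A$, and so $A\le V^{2/3}$. □

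### 4.1. Evaluating polynomial kernels

Let $F(a)=\sum_iv_i\langle a,b_i\rangle^r$. We evaluate $s$ sampled terms exactly, and use the sketch to estimate the error of that sample. With $M$ features the resulting variance is about $1/(sM)$. For small $d$ the amortized cost is about $s+\sqrt M$. Balancing these terms gives the exponent $2/3$.

**Algorithm 1** Sketch-Corrected Sampling (SCS)

**Input:** points $b_i$, weights $v$, degree $r$, accuracy $\delta$, parameters $N,\gamma$.

1. Set $p=\lceil20/\gamma\rceil$, $J=\lceil\ln N\rceil$, $L=\lceil5\log_4N\rceil$, and take $\Lambda$ from Lemma 4.
2. Set $s=\lceil\min\{(d/\delta^2)^{1/3},\delta^{-4/5}\}\rceil$. Let $m\ge0$ be the least integer with $4^m\ge\Lambda^2/(s\delta^2)$.
3. Draw $H=H_{r,m}$. Independently draw $s$ i.i.d. indices from $v$, and let $\hat v$ be their empirical distribution. Store the sampled points.
4. Split each product of $H$ by Lemma 5. Tensoring the features within each group writes it as $\pm\langle f'(a),g'(b)\rangle\langle f''(a),g''(b)\rangle$. Store the matrix $T=\pm\sum_i(v_i-\hat v_i)\,g'(b_i)g''(b_i)^\top$.

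**Output:** the estimator
$$\hat F(a)=\sum_i\hat v_i\langle a,b_i\rangle^r+\sum_{\text{products}}f'(a)^\top Tf''(a).\tag{2}$$

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $C_1,N_1$ with the following property. Let $N\ge N_1$, $0\le r\le\ln N$ and $\delta\in[N^{-2},1/2]$. Let $v$ be a probability vector on at most $N^3$ points $b_i\in\mathbb R^d$. Then SCS runs in time $O(dN^{C_1})$, and $\hat F$ can be evaluated at any $Q$ points in time*
$$O\big(Q\,\Phi(d,\delta)N^\gamma+dN^{C_1}\big).$$
*If $a$ and all the $b_i$ lie in the unit ball, then $\mathrm{rms}(\hat F(a)-F(a))\le\delta$.*

*Proof.* Since $p$ is constant, $\Lambda=\exp(O((\ln\ln N)^2))=N^{o(1)}$. For large $N$ we get $\Lambda^2/(s\delta^2)\le N^5$. So $m\le L$ and Lemma 4 applies.

*Error.* The second sum in (2) equals $\sum_i(v_i-\hat v_i)H(a,b_i)$. With $e_i=\langle a,b_i\rangle^r-H(a,b_i)$, this gives
$$\hat F(a)-F(a)=\sum_i(\hat v_i-v_i)e_i.$$
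Given $H$, this is the deviation of a mean of $s$ independent samples from its expectation. Therefore
$$\mathbb E\big(\hat F(a)-F(a)\big)^2\le\frac1s\sum_iv_i\,\mathbb Ee_i^2\le\frac{\Lambda^24^{-m}}s\le\delta^2.$$

*Dimensions of the matrices.* Since $s\delta^2\le2$, the choice of $m$ shows that every product has size at most $V:=4\Lambda^3/(s\delta^2)$. Since $4^{L/p}\le4N^{\gamma/4}$, every factor has width and cost at most $W=dN^{\gamma/4+o(1)}$. By the choice of $s$, one of two cases holds.

- If $s^3\ge d/\delta^2$, then $V\le4\Lambda^3s^2/d$, so $\sqrt{VW}\le sN^{\gamma/4+o(1)}$.
- If $s^{5/2}\ge\delta^{-2}$, then $V\le4\Lambda^3s^{3/2}$, so $V^{2/3}\le sN^{o(1)}$.

By Lemma 5, both dimensions of each matrix $T$ are at most $(d+s)N^{\gamma/4+o(1)}$.

*Time.* For large $N$ we have $V\le N^6$ and $s\le N^3$. In particular, preprocessing takes time $dN^{O(1)}$. For one query, all the vectors $f'(a),f''(a)$ are computed in time $(d+s)N^{\gamma/4+o(1)}$.

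Apply each $T$ to the vectors $f''(a)$ of the whole batch by Lemma 3, with $M=N^3$ and exponent $\gamma/12$. This is allowed because the smaller dimension of $T$ is at most $\sqrt V$. In the same way, apply the $s\times d$ matrix of sampled points to the queries. Then take the inner products and the $r$-th powers in (2) directly. The total time is $(Q+N^{3\kappa})(d+s)N^{\gamma/2+o(1)}$, and $d+s=O(\Phi(d,\delta))$. □

## 5. Hashing for the Gaussian Kernel

Theorem 1 controls additive error. Using it with $\delta=\epsilon\mu$ would cost a factor of at least $\mu^{-2/3}$. We avoid this by letting a hash table supply the magnitude of each kernel value.

Fix $\eta\in(0,1)$ and put $\gamma=\eta/5$. Choose constants $\theta\in(0,1)$ and $\xi$ with
$$\theta\ln(132e/\theta)\le\gamma,\qquad\xi=\theta e^{-4/\theta}/30.\tag{3}$$
Then $10\xi\le\theta\le\gamma$. For a density scale $\lambda$, set
$$N=\max\{\lceil1/(\epsilon\lambda)\rceil,N_0\},\quad\ell=\ln N,\quad K=\lceil32\ell/\xi^2\rceil,\quad R=\lfloor\theta\ell\rfloor,$$
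where $N_0$ is a large integer that depends only on $\eta$.

### 5.1. Buckets

Draw $y_1,\dots,y_{N^3}$ independently from $P$ according to $u$, and draw $\Pi$ as in Lemma 1. The hash of $q$ is the point $z(q)$ nearest to $\Pi q$ in the grid $\xi\sqrt{\ell/K}\cdot\mathbb Z^K$. The bucket of a grid point $z$ is
$$B_z=\{i:\|z-\Pi y_i\|\le2\sqrt\ell\}.$$
A query thus visits one bucket, while a data point lies in many.

In a non-empty bucket, fix one of its points $y_i$ as the center $c$. Define its mass and its weights by
$$m_z=N^{-3}\sum_{i\in B_z}e^{-\|z-\Pi y_i\|^2},\qquad v_i=\frac{N^{-3}e^{-\|z-\Pi y_i\|^2}}{m_z}.$$
Define vectors in $\mathbb R^{d+2}$ by
$$a(q)=\frac16\Big(1,\ \frac{\|q-c\|^2}\ell,\ \frac{q-c}{\sqrt\ell}\Big),\qquad b_i=\frac1{22}\Big(\frac{\|z-\Pi y_i\|^2-\|y_i-c\|^2}\ell,\ -1,\ \frac{2(y_i-c)}{\sqrt\ell}\Big).$$
Expanding the inner product shows that
$$D_i:=\|z-\Pi y_i\|^2-\|q-y_i\|^2=132\,\ell\,\langle a(q),b_i\rangle.$$
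The contribution of the bucket to the sampled density is therefore
$$\mu_z(q):=N^{-3}\sum_{i\in B_z}k(q,y_i)=m_z\sum_{i\in B_z}v_i\,e^{D_i}.\tag{4}$$

**Lemma 6.** *At most $N^3(13/\xi)^K=N^{O(1)}$ buckets are non-empty, and they can be listed in time $dN^{O(1)}$. For any fixed $q$ and $z=z(q)$, both of the following hold with probability at least $1-2/N$.*

*(A) For all $i\notin B_z$, we have $k(q,y_i)\le N^{-3}$.*

*(B) For all $i\in B_z$, we have $|D_i|\le10\xi\ell$, $\|a(q)\|\le1$ and $\|b_i\|\le1$.*

### 5.2. An estimator at a fixed scale

As a power series in $\langle a(q),b_i\rangle$, the function $e^{D_i}$ has coefficients that sum to $N^{132}$. Part (B) lets us truncate it at degree $R$, where they sum to at most $N^\gamma$.

**Algorithm 2** Gaussian Batch Estimator (Gauss-Batch)

**Input:** $P$, $u$, accuracy $\epsilon$, scale $\lambda$, exponent $\eta$.

**Pre-processing:** Build the buckets. For each non-empty $B_z$ and each $0\le r\le R$, run SCS with fresh randomness on $(b_i,v_i)_{i\in B_z}$, with degree $r$ and accuracy $\delta=\epsilon N^{-3\gamma}$. Call the result $\hat F_{z,r}$.

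**Query process:** Group the queries by $z=z(q)$. If $B_z$ is empty, return $0$. Otherwise evaluate, for the whole group together,
$$Z(q)=m_z\sum_{r=0}^R\frac{(132\ell)^r}{r!}\,\hat F_{z,r}(a(q)).$$

**Theorem 2.** *For every $\eta\in(0,1)$ there is $C_2$ such that, for $\epsilon,\lambda\in(0,1/2]$, Gauss-Batch takes preprocessing time and space $O(d(\epsilon\lambda)^{-C_2})$. It answers $Q$ queries in time*
$$O\big(Q\,\Phi(d,\epsilon)(\epsilon\lambda)^{-\eta}+d(\epsilon\lambda)^{-C_2}\big).$$
*Each answer satisfies $|Z(q)-\mu(q)|\le\epsilon\max\{\mu(q),\lambda\}$ with probability at least $3/4$.*

Lemma 6 and Theorem 2 are proved in the supplementary material.

## 6. Adaptive Estimation of the Density

Taking $\lambda=\tau$ would charge every query for the smallest density of interest. To avoid this we use the mean relaxation idea of Charikar & Siminelakis (2017) and Siminelakis et al. (2019), which lowers the scale until the estimate clearly exceeds it.

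**Algorithm 3** Batch Mean Relaxation (BMR)

**Pre-processing:** Let $t_{\max}=\lceil\log_2(1/\tau)\rceil$. For $t=1,\dots,t_{\max}$, build $O(t)$ independent copies of Gauss-Batch with accuracy $\epsilon$, scale $\lambda_t=2^{-t}$ and exponent $\eta/2$.

**Query process:** For $t=1,\dots,t_{\max}$:

1. Run the copies of level $t$ on the unanswered queries. Let $Z_t(q)$ be the median of their outputs.
2. Answer $q$ with $Z_t(q)$ if $Z_t(q)\ge2\lambda_t$ or $t=t_{\max}$.

**Theorem 3** (Main theorem). *For every $\eta\in(0,1)$ there is $C$ with the following property. Let $P\subset\mathbb R^d$ have $n$ points, let $u\in\Delta_n$, and let $\epsilon,\tau\in(0,1/2]$. BMR takes preprocessing time $O(nd+d(\epsilon\tau)^{-C})$ and builds a structure of size $O(d(\epsilon\tau)^{-C})$. It answers any batch $q_1,\dots,q_Q$ in the expected time (1). Each answer $\hat Z_j$ satisfies*
$$\mathbb P\Big[|\hat Z_j-\mu(q_j)|\le\epsilon\max\{\mu(q_j),\tau\}\Big]\ge0.9.$$

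Taking the median of $O(\log(2Q))$ independent structures makes all the answers correct together, with high probability.

**Remark 1.** The same structure can answer a single query by multiplying its matrices directly. In Theorem 1 we have $s\ge\delta^{-2/3}$, so $V\le\delta^{-4/3}N^{o(1)}$, while the sampled terms cost $O(s(d+r))$. The expected time for one query is then $O\big(d\epsilon^{-4/3}(\epsilon\max\{\mu,\tau\})^{-\eta}\big)$, with no additive term.

### 6.1. Laplace and Cauchy kernels

**Theorem 4.** *Theorem 3 also holds for every kernel $k(q,x)=\mathbb E\,e^{-U\|q-x\|^2}$, where $U>0$ can be sampled in constant time and $\mathbb P[|\ln U|>y]=O(e^{-cy})$ for some fixed $c>0$. The constants may depend on the kernel.*

The Laplace kernel $e^{-\|q-x\|}$ is the case $U=1/(2g^2)$ with $g$ standard normal. The Cauchy kernel $1/(1+\|q-x\|^2)$ is the case of a standard exponential $U$.

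## 7. Discussion

These results are asymptotic, and we report no experiments. The exponent $C$ that our proof gives grows at least exponentially in $1/\eta$, and it governs both the space and the batch size. The bound sublinear in $1/\epsilon$ needs the queries of a batch to be available together. We do not improve the known bounds in near-linear space, and we do not claim that $2/3$ or $4/5$ is optimal.

# Supplementary Material

**Outline.** Section A proves the two sketching lemmas. Section B analyzes the hash table and the estimator at a fixed scale. Section C proves the main theorem and its extension to other kernels.

## A. Sketches

Throughout this section $\|a\|,\|b\|\le1$ and $t=\langle a,b\rangle$.

### A.1. Proof of Lemma 2

A CountSketch $S$ with $w$ rows (Charikar et al., 2002) has independent columns, each with one random sign in a uniformly random row. Expanding the first two moments gives $\mathbb E\langle Sx,Sy\rangle=\langle x,y\rangle$ and
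$$\mathrm{Var}\langle Sx,Sy\rangle=\frac1w\sum_{i\ne i'}\big(x_i^2y_{i'}^2+x_iy_ix_{i'}y_{i'}\big)\le\frac2w\|x\|^2\|y\|^2.$$
The case $x=y$, together with Cauchy–Schwarz, gives $\mathbb E\|Sx\|^2\|Sy\|^2\le(1+2/w)\|x\|^2\|y\|^2$.

Let $w=4r\cdot4^j$. Define $f_0(a)=1$ and $f_i(a)=S_i(f_{i-1}(a)\otimes a)$, with independent CountSketches $S_i$. Put $X_i=\langle f_i(a),f_i(b)\rangle$. Given the earlier sketches, $X_i$ has mean $tX_{i-1}$. So $\mathbb EX_i=t^i$, and the law of total variance gives
$$\mathrm{Var}X_i\le\mathrm{Var}X_{i-1}+\tfrac2w\big(1+\tfrac2w\big)^{i-1}.$$
Summing, $\mathrm{Var}X_r\le(1+2/w)^r-1\le4r/w=4^{-j}$. Each step costs $O(wd)$, so $X=X_r$ has the stated properties.

For $r=1$ and $w<d$, the single step costs $O(d)$. For $r=1$ and $w\ge d$, use the exact factor $\langle a,b\rangle$. □

### A.2. Proof of Lemma 4

Let $B=(8J(L+2))^p$. Put $h(0)=0$, and $h(r)=1+2p\ln r$ for $r\ge1$. We prove the lemma by induction on $r$, for all $m$ at once, with $B^{h(r)}$ in place of $\Lambda$ and $h(r)$ in place of $h$. For $r=0$ take $H_{0,m}=1$.

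**Construction.** Let $r\ge1$ and $p'=\min\{p,r\}$. Write $r=r_1+\dots+r_{p'}$ with integers $r_i\ge\lfloor r/p'\rfloor\ge r/(2p)$. For non-empty $S\subseteq[p']$, let $r_S=\sum_{i\in S}r_i$. Then $r-r_S\le r(1-\frac1{2p})$, and so
$$h(r-r_S)\le h(r)-1.\tag{5}$$

Set $j^*=\lceil m/p\rceil$ if $r\ge p$, and $j^*=m$ otherwise. In both cases $j^*\le m\le p'j^*$. For $i\in[p']$ and $0\le j\le j^*$, let $X_{i,j}$ be independent factors from Lemma 2, with degree $r_i$ and level $j$. Put
$$Y_{i,0}=X_{i,0},\qquad Y_{i,j}=X_{i,j}-X_{i,j-1}\quad(j\ge1).$$
Concatenating features shows that $Y_{i,j}$ is a factor of width at most $8J4^j$. The triangle inequality gives $\mathrm{rms}(Y_{i,j})\le3\cdot2^{-j}$.

Expand $E=\prod_{i\in[p']}(t^{r_i}-X_{i,j^*})$ and substitute $X_{i,j^*}=\sum_jY_{i,j}$. This gives the identity
$$t^r=E+\sum_{S\ne\emptyset}\ \sum_{\mathbf j\in\{0,\dots,j^*\}^S}(-1)^{|S|+1}\,t^{r-r_S}\prod_{i\in S}Y_{i,j_i}.\tag{6}$$
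With $|\mathbf j|=\sum_{i\in S}j_i$, define
$$H_{r,m}=\sum_{S\ne\emptyset}\ \sum_{\substack{\mathbf j\in\{0,\dots,j^*\}^S\\|\mathbf j|\le m}}(-1)^{|S|+1}\,H_{r-r_S,\,m-|\mathbf j|}\prod_{i\in S}Y_{i,j_i},\tag{7}$$
where each recursive sketch uses fresh randomness.

**Property (A).** Counting $E$, the right side of (6) has $(j^*+2)^{p'}\le(L+2)^p$ terms. Subtract (7) from it term by term. Within each term the random variables being multiplied are independent, so we have three bounds.

- The term $E$ has rms at most $2^{-p'j^*}\le2^{-m}$.
- A term with $|\mathbf j|>m$ is absent from (7). Its rms is at most $3^p2^{-m}$.
- For a term with $|\mathbf j|\le m$, induction and (5) bound the rms of the difference by
$$3^p2^{-|\mathbf j|}\cdot B^{h(r)-1}2^{-(m-|\mathbf j|)}=3^pB^{h(r)-1}2^{-m}.$$

By the triangle inequality, the total is at most $(3(L+2))^pB^{h(r)-1}2^{-m}\le B^{h(r)}2^{-m}$.

**Property (B).** Expanding the recursive sketches in (7) gives at most $(L+2)^pB^{h(r)-1}\le B^{h(r)}$ products. Each has at most $p+p(h(r)-1)$ factors. Each has size at most
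$$(8J)^p4^{|\mathbf j|}\cdot B^{h(r)-1}4^{m-|\mathbf j|}\le B^{h(r)}4^m.$$

**Property (C).** If $r\ge p$, all levels satisfy $j\le L/p+1$. The new factors then have width at most $32J4^{L/p}$ and cost $O(J^24^{L/p}d)$. If $r<p$, every $r_i$ equals one. The new factors then have width at most $2d$ and cost $O(d)$. □

## B. The estimator at a fixed scale

### B.1. Proof of Lemma 6

**Counting.** A grid cell has diameter $\xi\sqrt\ell$. Consider the grid points within $2\sqrt\ell$ of $\Pi y_i$. The cells centered at them have disjoint interiors and lie in a ball of radius $3\sqrt\ell$. The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. So there are at most $(3\sqrt{2\pi e}/\xi)^K\le(13/\xi)^K$ such points.

To list them, fix coordinates one at a time. Keep a prefix only if rounding the remaining coordinates of $\Pi y_i$ completes it to a point in range. Every kept prefix leads to an output, so the time is $\mathrm{poly}(K)$ per point.

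**Geometry.** By Lemma 1 and a union bound, with probability at least $1-2N^3\cdot N^{-4}$ the map $\Pi$ preserves every $\|q-y_i\|^2$ up to a factor $1\pm\xi$. Assume this, and recall that $\|z-\Pi q\|\le\xi\sqrt\ell$ and $\xi\le1/10$.

If $i\notin B_z$, then $\|q-y_i\|^2\ge(2-\xi)^2\ell/(1+\xi)\ge3\ell$. This proves (A).

If $i\in B_z$, then $\|\Pi(q-y_i)\|\le(2+\xi)\sqrt\ell$, and so $\|q-y_i\|^2\le(2+\xi)^2\ell/(1-\xi)\le5\ell$. Hence
$$|D_i|\le\big|\|z-\Pi y_i\|^2-\|\Pi(q-y_i)\|^2\big|+\xi\|q-y_i\|^2\le\xi(4+\xi)\ell+5\xi\ell\le10\xi\ell.$$
The center belongs to the bucket, so $\|q-c\|^2\le5\ell$ and $\|y_i-c\|^2\le20\ell$. It follows that
$$\|a(q)\|^2\le\frac{1+25+5}{36}\le1,\qquad\|b_i\|^2\le\frac{400+1+80}{484}\le1.\qquad\square$$

### B.2. Proof of Theorem 2

Fix $q$, and write $\mu=\mu(q)$ and $\bar\mu=\max\{\mu,\lambda\}$. Note that $\epsilon\bar\mu\ge1/N$.

**Sampling.** The variable $\mu_0=N^{-3}\sum_ik(q,y_i)$ has mean $\mu$ and variance at most $\mu/N^3$. By Chebyshev's inequality,
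$$|\mu_0-\mu|\le\epsilon\bar\mu/4\tag{8}$$
except with probability $16/N$.

Condition on a sample and a matrix $\Pi$ for which (8) and both parts of Lemma 6 hold. Then $0\le\mu_0-\mu_z(q)\le N^{-3}$ and $\mu_z(q)\le2\bar\mu$. If $B_z$ is empty, then $\mu_z(q)=0$ and the answer $0$ is accurate. Assume from now on that it is not empty.

**Truncation.** Let $Z^*=m_z\sum_iv_i\sum_{r\le R}D_i^r/r!$. This is the value that $Z(q)$ would take if every $\hat F_{z,r}$ were exact. Since $R+1\ge\theta\ell$, Taylor's theorem and (3) give
$$\Big|e^{D_i}-\sum_{r\le R}\frac{D_i^r}{r!}\Big|\le e^{|D_i|}\Big(\frac{e|D_i|}{R+1}\Big)^{R+1}\le N^{10\xi}\big(e^{-4/\theta}\big)^{\theta\ell}\le N^{-3}.$$
As $m_z\le1$, identity (4) gives $|Z^*-\mu_z(q)|\le N^{-3}$.

**Estimation.** By (4) and Lemma 6(B), we have $m_z\le N^{10\xi}\mu_z(q)\le2N^\gamma\bar\mu$. By (3), the coefficients satisfy
$$\sum_{r\le R}\frac{(132\ell)^r}{r!}\le\Big(\frac{132}\theta\Big)^R\sum_{r\ge0}\frac{(\theta\ell)^r}{r!}\le\Big(\frac{132e}\theta\Big)^{\theta\ell}\le N^\gamma.$$
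Theorem 1 applies, because $R\le\ln N$, $\delta\in[N^{-2},1/2]$, and SCS uses fresh randomness. Therefore
$$\mathrm{rms}(Z(q)-Z^*)\le2N^\gamma\bar\mu\cdot N^\gamma\cdot\epsilon N^{-3\gamma}=2N^{-\gamma}\epsilon\bar\mu.$$
So $|Z(q)-Z^*|\le\epsilon\bar\mu/4$, except with probability $64N^{-2\gamma}$.

The total error is at most $\epsilon\bar\mu/2+2N^{-3}\le\epsilon\bar\mu$. The total failure probability is at most $18/N+64N^{-2\gamma}$, which is below $1/4$ when $N_0$ is large.

**Running time.** There are $N^{O(1)}$ pairs $(z,r)$, and each takes preprocessing time $O(dN^{C_1})$. The draws from $u$ take constant time each from an alias table. That table is built once in time $O(n)$, and we charge it to reading the input in Theorem 3.

Hashing a query, finding its bucket in a sorted list and forming $a(q)$ take time $d\,\mathrm{polylog}N$. We have $\Phi(d+2,\delta)\le3N^{3\gamma}\Phi(d,\epsilon)$, and each query belongs to one group. Summing Theorem 1 over all pairs $(z,r)$ gives
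$$O\big(Q\,\Phi(d,\epsilon)N^{4\gamma}\,\mathrm{polylog}N\big)+dN^{O(1)}.$$
Since $5\gamma=\eta$ and $N=O(1/(\epsilon\lambda))$, the theorem follows. □

## C. Adaptive procedure and other kernels

### C.1. Proof of Theorem 3

The value that Gauss-Batch returns for $q$ does not depend on the other queries in the batch. So $Z_t(q)$ is defined at every level, whether or not $q$ reaches that level.

Write $\mu=\mu(q)$, and call level $t$ *accurate* if $|Z_t(q)-\mu|\le\epsilon\max\{\mu,\lambda_t\}$. By Theorem 2 and a Chernoff bound, $O(t)$ copies make level $t$ accurate except with probability $4^{-t}/10$. Thus all levels are accurate with probability at least $0.9$.

**Accuracy.** Suppose all levels are accurate. If $q$ is answered at a level $t<t_{\max}$, then $\mu\ge\lambda_t$, since otherwise $Z_t(q)<2\lambda_t$. The error is then at most $\epsilon\mu$. If $q$ is answered at level $t_{\max}$, the error is at most $\epsilon\max\{\mu,\tau\}$, because $\lambda_{t_{\max}}\le\tau$.

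**Running time.** Every scale is at least $\tau/2$. So the preprocessing and the additive terms of Theorem 2 sum to $O(d(\epsilon\tau)^{-C})$ over all levels and copies. Reading the input adds $O(nd)$ to the preprocessing.

Beyond this, a query that reaches level $t$ costs $O\big(t\,\Phi(d,\epsilon)(2^t/\epsilon)^{\eta/2}\big)$ there. Let
$$t_0=\min\{t_{\max},\lceil\log_2(4/\mu)\rceil\},$$
so that $2^{t_0}\le8/\max\{\mu,\tau\}$. The levels up to $t_0$ cost $O\big(\Phi(d,\epsilon)(\epsilon\max\{\mu,\tau\})^{-\eta}\big)$ in total.

For $t_0\le t<t_{\max}$ we have $\mu\ge4\lambda_t$. If such a level is accurate, then $Z_t(q)\ge\mu/2\ge2\lambda_t$, and the query goes no further. So level $t+1$ is reached with probability at most $4^{-t}$. The expected cost of all levels beyond $t_0$ is therefore $O(\Phi(d,\epsilon)\epsilon^{-\eta/2})$. Summing over the batch gives (1). □

### C.2. Proof of Theorem 4

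Section C.1 uses nothing about the kernel beyond Theorem 2, so it suffices to extend that theorem. Keep $N$ and $\bar\mu$ as in Section B.2.

Draw $N^3$ independent copies of $U$. Each gives a Gaussian density at $q$ that lies in $[0,1]$ and has mean $\mu$. As in (8), their average is within $\epsilon\bar\mu/4$ of $\mu$, except with probability $16/N$. By the tail assumption, all the draws satisfy $|\ln U|=O(\log N)$, except with probability $O(1/N)$. If they do not, the structure always returns $0$. Otherwise the draws occupy $O(\log N)$ intervals of the form $[2^j,2^{j+1})$.

Let $I=\lceil3\ln N\rceil$. On each interval, Carathéodory's theorem replaces the empirical measure by a non-negative measure on at most $I+1$ of its atoms, with the same moments of orders $0,\dots,I$. Gaussian elimination finds this measure in time $N^{O(1)}$.

For every real $\rho$, the function $w\mapsto e^{-w\rho^2}$ is bounded by one on the complex disc with center and radius $3\cdot2^{j-1}$. The interval lies within a third of that radius from the center. By Cauchy's estimates, the Taylor polynomial of degree $I$ has error at most $\sum_{i>I}3^{-i}\le N^{-3}$ on the interval. So the replacement changes the kernel by at most $2N^{-3}$ at every distance.

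We now have a convex combination of $O(\log^2N)$ Gaussian kernels. Its density $\mu'$ at $q$ satisfies $|\mu'-\mu|\le\epsilon\bar\mu/2$. Apply Theorem 2 to each of these kernels, with accuracy $\epsilon/8$, scale $\lambda$ and exponent $\eta/2$. Take medians of $O(\log N)$ copies, so that all the estimates are accurate except with probability $1/N$. Their convex combination differs from $\mu'$ by at most
$$\tfrac\epsilon8(\mu'+\lambda)\le\tfrac38\,\epsilon\bar\mu.$$
The total error is below $\epsilon\bar\mu$, and the failure probability is $O(1/N)$. The logarithmic factors in the running time are absorbed by $N^{\eta/2}$. □
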